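# ESTIMATING A DENSITY UNDER AN ARBITRARY ORDER RESTRICTION: A FORMULA FOR THE NONASYMPTOTIC MINIMAX RISK

Claude

*Autonomous unpublished manuscript*

Consider the densities which are monotone for a given partial order on a σ-finite measure space and obey a convex size restriction, such as an upper bound or a moment bound. Assume that this restriction admits a monotone function of integral 2. We prove that the minimax $\mathbb L^1$ risk for $n$ i.i.d. observations, increased by $n^{-1/2}$, is equivalent to an integral defined by local packing numbers. The constants do not depend on the order, the measure, the restriction or $n$. The term $n^{-1/2}$ can be omitted when the class has diameter at least $1/2$. The same formula holds when monotonicity is replaced or supplemented by a Hölder condition of exponent at most one on any metric space.

*Key words and phrases.* Partial orders, nonasymptotic minimax risk, metric entropy, robust estimation.

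## 1. Introduction

Let $(\mathcal X,\mu)$ be a σ-finite measure space and $\|\cdot\|$ the norm of $\mathbb L^1(\mu)$. We describe a class of densities by two sets of nonnegative integrable functions, a shape restriction $\mathcal K$ and a size restriction $\mathcal S\subset\mathcal K$. We assume throughout:

- **(A1)** $\mathcal K$ is convex, contains $0$, and is stable under the pointwise maximum $\vee$ and minimum $\wedge$.
- **(A2)** $\mathcal S$ is convex, and contains every $h\in\mathcal K$ such that $h\le f$ for some $f\in\mathcal S$.
- **(A3)** $\mathcal S$ contains $2f_0$ for some probability density $f_0$.

The parameter space $\Theta$ is the set of probability densities in $\mathcal S$. For $F\subset\Theta$, the minimax risk with $n$ i.i.d. observations is
$$R_n(F)=\inf_{\hat f}\sup_{f\in F}\mathbb E_f\|\hat f-f\|.$$

The main example of $\mathcal K$ is the cone of functions which are monotone for some partial order. More generally, (A1) holds for any system of inequalities $f(x)\le a(x,y)f(y)+b(x,y)$ with $a,b\ge0$. This includes Hölder conditions of exponent at most one. The set $\mathcal S$ may impose an envelope, moment bounds or $\mathbb L^p$ bounds, or nothing at all. For decreasing densities on $[0,L]$ bounded by $H$, (A3) means $HL\ge2$.

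Let $g\in\mathcal K$ be a density, $P_g$ the corresponding probability, and $0<\delta,m\le1$. The perturbations of $g$ with relative height $\delta$ and mass $m$ form the set
$$\mathcal P_g(\delta,m)=\{f\in2\mathcal K:\ |f-g|\le\delta g,\ P_g(f\ne g)\le m\}.$$
For an order restriction, $2\mathcal K=\mathcal K$. These perturbations lie within distance $\delta m$ of $g$. Fix $\eta=1/100$, and call a set $t$-separated if its mutual distances exceed $t$. Let $N_g(\delta,m)\le\infty$ be the supremum of the cardinalities of the $\eta\delta m$-separated subsets of $\mathcal P_g(\delta,m)$. For real $n\ge1$, with $\sup\emptyset=0$, put
$$m_n(g,\delta)=\sup\{m\in(0,1]:\ \log N_g(\delta,m)\ge n\delta^2m\},\tag{1.1}$$
$$\Omega_n(g)=\int_0^1m_n(g,\delta)\,d\delta,\qquad \Omega_n(F)=\sup_{g\in F}\Omega_n(g).\tag{1.2}$$
We shall prove that, under (A1)–(A3) and for every integer $n\ge1$,
$$c\,\Omega_n(\Theta)\le R_n(\Theta)+n^{-1/2}\le C\,\Omega_n(\Theta).\tag{1.3}$$
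Here and below, $c$ and $C$ are positive universal constants which may change from line to line. If $\Theta$ has diameter at least $1/2$, the term $n^{-1/2}$ can be removed.

The proof has two further consequences. First, being told the density everywhere to within a factor 2 lowers the worst-case value of $R_n+n^{-1/2}$ by at most a universal factor. Second, the bound $C\Omega_n(\Theta)$ is attained by an estimator which is robust to arbitrary misspecification in $\mathbb L^1$.

The starting point is Birgé (1987), who took up a question of Kiefer (1982) on the effect of order restrictions. He showed that the risk for unimodal densities on an interval is of order $(S/n)^{1/3}$, with $S=\log(HL+1)$. His lower bound perturbs a hyperbola by steps of constant relative height, and he observed that other restrictions on tails and peaks would give other rates. Informally, his hyperbola allows about $S/\delta$ independent steps of height $\delta$. This suggests $m_n\approx\min\{1,S/(n\delta^3)\}$, whose integral is of order $(S/n)^{1/3}$. Formula (1.3) says that perturbations of this kind, taken at all heights together, account for the risk under every order.

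The later results that we know for $\mathbb L^1$ loss treat particular orders. Examples are Birgé (1989) and Baraud, Halconruy and Maillard (2022) on the line, and Devroye and Reddad (2019) on the integers. Biau and Devroye (2003) treat the coordinatewise order, with constants depending on the dimension, and Rubinfeld and Vasilyan (2020) give bounds on the Boolean cube. Estimation under a general order goes back at least to Robertson (1967).

The general metric theory of Le Cam (1973), Birgé (1983, 1986) and Yang and Barron (1999) gives matching bounds when the loss and the Kullback information can be suitably compared. Shrotriya and Neykov (2022) determine the $\mathbb L^2$ risk of convex classes under boundedness assumptions. For $\mathbb L^1$ loss, the entropy bound of Yatracos (1985) is not sharp in general. Diakonikolas (2016) asked for a complexity measure which is, and Lechner and Ben-David (2023) showed that no dimension, in their sense, can serve for all classes. Formula (1.3) provides a complexity measure for the classes above, with no bound on the densities or on their ratios. It must involve many scales: keeping only the best height can lose a factor $\log n$ (Remark 1).

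In Section 2 we obtain the lower bound by superposing perturbations of different heights. In Section 3 we cut the difference of two densities into slices, each of which is a perturbation, and build an estimator from nets for the slices. The main difficulty is the part of a density which lies far above the current estimate, since it is not a perturbation. It is handled by a lemma on the entropy of convex lattices. Sections 4 and 5 contain remarks and open questions, and the technical proofs are in the Appendix.

## 2. Lower bounds

We first record two properties of (1.2). For $0<t\le1$, the map $f\mapsto g+t(f-g)$ shows that $N_g(t\delta,m)\ge N_g(\delta,m)$, hence $m_{n/t^2}(g,t\delta)\ge m_n(g,\delta)$. Since $m_n$ is nonincreasing in $n$, it is also nonincreasing in $\delta$, and
$$\Omega_n(g)\le\Omega_\nu(g)\le(n/\nu)^{1/2}\,\Omega_n(g),\qquad1\le\nu\le n.\tag{2.1}$$
The three functions $g$ and $(1\pm\delta)g$ show that $m_n(g,\delta)=1$ for $\delta\le n^{-1/2}$, so that
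$$\Omega_n(g)\ge n^{-1/2}.\tag{2.2}$$

We shall need centers in the slightly larger set
$$\Theta^*=\{g\in\mathcal K:\ \textstyle\int g\,d\mu=1,\ g/2\in\mathcal S\}\supset\Theta.$$
Call $F\subset\Theta$ *narrow* if $f\le2f'$ for all $f,f'\in F$.

The idea is to choose a perturbation independently at each height and take the maximum. The higher perturbations have much smaller supports, so they hide little of the lower ones. We then treat one height at a time, as in the lemma of Assouad (1983), but using Fano's inequality. Put $\theta=\eta/64$.

**Proposition 1.** *Let $g\in\Theta^*$. There exist a sign $\sigma=\pm1$, finitely many pairs $(\alpha_j,m_j)$ in $(0,1/4]\times(0,1]$, and finite sets $\Phi_j$ of $[0,1]$-valued functions such that:*

1. *$\alpha_j\le\theta\alpha_{j+1}$, $m_{j+1}\le\theta m_j$ and $\sum_j\alpha_jm_j\ge c\,\Omega_n(g)$;*
2. *$(1+\sigma\alpha_j\phi)g\in2\mathcal K$ and $P_g(\phi\ne0)\le m_j$ for $\phi\in\Phi_j$;*
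3. *$\Phi_j$ is $16\theta m_j$-separated in $\mathbb L^1(P_g)$, and $\log|\Phi_j|\ge2n\alpha_j^2m_j$.*

We use Fano's inequality in the following form. If an index is uniform on $M\ge2$ values and its mutual information with the data is at most $(\log M)/6$, then every test errs with probability at least $1/4$. Indeed, the Kullback information of the Bernoulli law of parameter $3/4$ relative to that of parameter $1/M$ exceeds $(\log M)/6$.

**Theorem 1.** *Under (A1)–(A3), for every $g\in\Theta^*$ and $n\ge1$ there is a finite narrow set $F\subset\Theta$ such that $R_n(F)+n^{-1/2}\ge c\,\Omega_n(g)$.*

**Proof.** Draw $\phi_j$ uniformly from $\Phi_j$, independently for each $j$, and put
$$v=\max_j\alpha_j\phi_j,\qquad h=(1+\sigma v)g,\qquad\tilde f=\frac{h+7f_0}8,\qquad z=\int\tilde f\,d\mu,\qquad f=\frac{\tilde f}z.$$
The function $h$ is a maximum or a minimum of elements of $2\mathcal K$. Thus $h/4\in\mathcal K$, and $h/4\le g/2$ gives $h/4\in\mathcal S$. Since $|z-1|\le1/32$, the coefficients in
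$$f=\frac1{2z}\,\frac h4+\frac7{16z}\,2f_0$$
have sum at most one, and $f\in\Theta$. Two such densities have ratio at most $(4/3)(33/31)$, so they form a narrow set $F$.

Besides the sample from $f$, we supply an independent variable $Z\sim\mathcal N(z,1/n)$. Given an estimator $\hat f$, define $\hat v$ on $\{g>0\}$ by $8Z\hat f=(1+\sigma\hat v)g+7f_0$. As $\|Z\hat f-\tilde f\|\le|Z|\,\|\hat f-f\|+|Z-z|$, we have
$$\mathbb E\int|\hat v-v|\,dP_g\le16\sup_{f\in F}\mathbb E_f\|\hat f-f\|+8n^{-1/2}.\tag{2.3}$$

Fix $j$ and condition on all $\phi_i$ with $i\ne j$. Mark with $\circ$ the objects obtained by replacing $\phi_j$ by $0$. We have $|\tilde f-\tilde f^\circ|\le\alpha_j\phi_jg/8$ and $\tilde f^\circ\ge3g/32$. Therefore
$$\chi^2(f,f^\circ)\le\frac{z^\circ}{z^2}\int\frac{(\tilde f-\tilde f^\circ)^2}{\tilde f^\circ}\,d\mu\le\frac{1.1}6\alpha_j^2m_j,\qquad(z-z^\circ)^2\le\frac{\alpha_j^2m_j}{64}.$$
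The mutual information between $\phi_j$ and all the data is then at most $n\alpha_j^2m_j/5\le(\log|\Phi_j|)/10$.

Let $\phi,\phi'$ be two distinct values of $\phi_j$, and $v,v'$ the resulting functions. The set $\{0<|\phi-\phi'|\le4\theta\}$ contributes at most $8\theta m_j$ to $\int|\phi-\phi'|\,dP_g$. Hence $P_g(|\phi-\phi'|>4\theta)>8\theta m_j$. The supports of the $\phi_i$ with $i>j$ have total mass at most $2\theta m_j$. Outside them $\alpha_j\phi\le v\le\alpha_j(\phi+\theta)$, and similarly for $v'$. It follows that
$$P_g(|v-v'|>3\theta\alpha_j)>6\theta m_j.$$
Thus at most one value of $\phi_j$ satisfies $P_g(|\hat v-v|>\theta\alpha_j)<3\theta m_j$. Fano's inequality gives
$$\mathbb E\,P_g(|\hat v-v|>\theta\alpha_j)\ge\tfrac34\theta m_j.$$
The heights grow geometrically, so
$$\mathbb E\int|\hat v-v|\,dP_g\ge\sum_j\frac{\theta\alpha_j}2\,\mathbb E\,P_g(|\hat v-v|>\theta\alpha_j)\ge\frac38\theta^2\sum_j\alpha_jm_j.$$
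We conclude by (2.3) and Proposition 1. □

## 3. Upper bounds for the risk

The estimator halves its error repeatedly, as does the multistage sieve of Shrotriya and Neykov (2022). Each stage uses a net adapted to the current estimate.

Write $B(g,r)$ for a closed ball. Let $g\in\mathcal K$ be a density, $G$ a nonempty subset of $\mathcal K\cap B(g,r)$, and $\nu\ge1$. We consider two conditions:

- **(H1)** $r\ge800\,\Omega_\nu(g)$.
- **(H2)** Every $\eta r$-separated subset of $\{(f-2g)_+:f\in G\}$ has at most $e^{\nu r}$ elements.

Put $\delta_j=2^{-j}$ and $[f]_a^b=(f\vee a)\wedge b$. The slices of $f\in\mathcal K$ are $s_0(f)=(f-2g)_+$ and
$$s_j(f)=[f]_{(1+\delta_j)g}^{(1+2\delta_j)g}+[f]_{(1-2\delta_j)g}^{(1-\delta_j)g}-2g,\qquad j\ge1.\tag{3.1}$$
For $j\ge1$, $s_j(f)$ has the sign of $f-g$ and absolute value $(|f-g|-\delta_jg)_+\wedge\delta_jg$. Hence $f=g+\sum_{j\ge0}s_j(f)$. By (3.1) and (A1), $g+s_j(f)/2$ belongs to $2\mathcal K$, so it is a perturbation of height $\delta_j/2$.

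Let $J$ be the largest integer with $\delta_J\ge\nu^{-1/2}$.

**Proposition 2.** *Under (H1) and (H2), there are finite families $\mathcal N_0,\dots,\mathcal N_J$ of integrable functions $s$, carrying weights $\rho(s)$, such that for each $j$ and $s\in\mathcal N_j$,*
$$P_g(s\ne0)\le\frac{\rho(s)}{\delta_j},\qquad\nu\delta_j\rho(s)\ge1,\qquad\sum_{s'\in\mathcal N_j}e^{-\nu\delta_j\rho(s')}\le\frac12.\tag{3.2}$$
*For every $f\in G$ one can choose $s_j\in\mathcal N_j$ with*
$$\Big\|f-g-\sum_js_j\Big\|\le6\eta r,\qquad\sum_j\rho(s_j)\le11r.\tag{3.3}$$
*In particular, $G$ is covered by at most $e^{11\nu r}$ balls of radius $6\eta r$.*

This net is too large for the usual bound on the selection error, which would require a log-cardinality of order $nr^2$. However, the slices which carry much entropy have small supports. We exploit this by chaining the tests of Yatracos (1985) from the lowest slice to the highest. Put $\kappa=10^{-8}$.

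**Proposition 3.** *Assume (H1) and (H2). There is an estimator $g^+$, based on $k$ observations and taking finitely many values in $G$, with the following property. If the observations are i.i.d. with density $p$, and $f\in G$ satisfies $\|p-f\|\le\eta r$, then*
$$\mathbb P\big(\|g^+-f\|>r/2\big)\le\exp(1-\kappa k/\nu).$$

Condition (H2) is trivial when $g$ and $G$ lie in one narrow set. In general it concerns functions which may be singular with respect to $g$, so it cannot follow from a bound on $\Omega_\nu(g)$ alone. It does follow from a bound at all centers.

**Proposition 4.** *There is a universal $C_1\ge800$ with the following property. If $g\in\Theta$, $\nu\ge1$ and $C_1\Omega_\nu(\Theta^*)\le r\le2$, then $G=\Theta\cap B(g,r)$ satisfies (H2).*

**Theorem 2.** *Assume (A1)–(A3). Let either $F=\Theta$ and $\varepsilon=C_1\Omega_n(\Theta^*)$, or $F$ be a nonempty narrow set and $\varepsilon=C_1\Omega_n(\Theta)$. There is an estimator $\hat f$ with values in $F$ such that, for every density $p$,*
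$$\mathbb E_p\|\hat f-p\|\le C\Big(\varepsilon+\inf_{f\in F}\|p-f\|\Big).$$

**Proof.** Put $\varepsilon^*=2\kappa^{-1/2}\varepsilon$ and $r_l=2^{1-l}$ for $l\ge0$. Start from any $g_0\in F$. For each $l$ with $r_l\ge\varepsilon^*$, let
$$\nu_l=n\varepsilon^2/r_l^2,\qquad k_l=\lfloor n\varepsilon^*/(2r_l)\rfloor.$$
Then $\sum_lk_l\le n$. By (2.2), $1\le\nu_l\le n$ and $k_l\ge n\varepsilon^*/(4r_l)$, so that $\kappa k_l/\nu_l\ge r_l/\varepsilon^*$.

By (2.1) and Proposition 4, conditions (H1) and (H2) hold for $\nu_l$, $r_l$, any center $g\in F$ and $G=F\cap B(g,r_l)$. Apply Proposition 3 at the center $g_l$, with $k_l$ new observations, to obtain $g_{l+1}$. Let $\hat f$ be the last density obtained.

Fix $f\in F$ and put $b=\varepsilon^*\vee(\|p-f\|/\eta)$. Let $\tau$ be the first $l$ such that $r_l<b$ or $\|g_{l+1}-f\|>r_{l+1}$. Then $\|g_\tau-f\|\le r_\tau$. Since $\|g_{l+1}-g_l\|\le r_l$ at every stage, $\|\hat f-f\|\le3r_\tau$. When $r_l\ge b$, Proposition 3 gives $\mathbb P(\tau=l)\le\exp(1-r_l/\varepsilon^*)$. Therefore
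$$\mathbb E\,r_\tau\le b+\sum_{r_l\ge\varepsilon^*}r_l\exp(1-r_l/\varepsilon^*)\le b+C\varepsilon^*.$$
The estimator does not depend on $f$, and the result follows. □

Let $R_n^{\rm loc}$ be the supremum of $R_n(F)$ over the narrow subsets of $\Theta$. We can now state the main result.

**Theorem 3.** *Under (A1)–(A3), for every $n\ge1$, the ratio of any two of the quantities*
$$R_n(\Theta)+n^{-1/2},\qquad R_n^{\rm loc}+n^{-1/2},\qquad\Omega_n(\Theta)$$
*is bounded by a universal constant. Some estimator with values in $\Theta$ satisfies, for every density $p$,*
$$\mathbb E_p\|\hat f-p\|\le C\Big(\Omega_n(\Theta)+\inf_{f\in\Theta}\|p-f\|\Big).\tag{3.4}$$
*If $\Theta$ has diameter at least $1/2$, then $c\,\Omega_n(\Theta)\le R_n(\Theta)\le C\,\Omega_n(\Theta)$.*

**Proof.** Theorem 1, the narrow case of Theorem 2 and (2.2) give
$$\Omega_n(\Theta)\le\Omega_n(\Theta^*)\le C(R_n^{\rm loc}+n^{-1/2})\le C\,\Omega_n(\Theta).$$
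The other case of Theorem 2 then gives (3.4) and $R_n^{\rm loc}\le R_n(\Theta)\le C\Omega_n(\Theta)$.

For the last assertion, take $f,f'\in\Theta$ and compare $\bar f=(f+f')/2$ with $\bar f+(f-f')/(4\sqrt n)$. Both belong to $\Theta$. The $\chi^2$ divergence of the second from the first is at most $1/(4n)$, so the laws of the two samples are at total variation distance at most $1/3$. The two-point bound gives $R_n(\Theta)\ge\|f-f'\|/(12\sqrt n)$, which absorbs the term $n^{-1/2}$. □

## 4. Final remarks

**Remark 1.** The integral in (1.2) cannot be replaced by $\sup_\delta\delta\,m_n(g,\delta)$. Take the positive integers with counting measure, no order, and the envelope $f(k)\le2k^{-2}$. The coordinates beyond $800/m$ contribute at most $\delta m/200$ to distances in $\mathcal P_g(\delta,m)$. A volume argument then gives $\log N_g(\delta,m)\le C/m$, so $\delta\,m_n(g,\delta)\le Cn^{-1/2}$ for all $g\in\Theta$ and all $\delta$.

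Now take $g(k)=6/(\pi k)^2$. The block $l\le k<2l$ has mass $m$ of order $1/l$, and the Varshamov–Gilbert bound gives $\log N_g(\delta,m)\ge cl$. Hence $m_n(g,\delta)\ge c\min\{1,1/(\delta\sqrt n)\}$. The risk is of order $n^{-1/2}\log(n+1)$.

**Remark 2.** Inequality (3.4) is not a general property of estimable classes. Ben-David, Bie, Kamath and Lechner (2023) construct classes which can be estimated uniformly, but not robustly. Under (A1)–(A3), robustness costs only a universal factor in $R_n+n^{-1/2}$.

**Remark 3.** Birgé (1987) asked for an estimator which adapts to the size restriction, and on the line Grenander's estimator does so [Birgé (1989)]. Since the risk is determined by narrow sets, one might expect adaptation to an unknown envelope under every order. This is false.

**Proposition 5.** *For each $n\ge2$ there are a finite ordered measure space and increasing densities $f_1,\dots,f_N$ with the following properties. For each $i$, the class $\Theta_i$ of increasing densities bounded by $2f_i$ satisfies $R_n(\Theta_i)\le6n^{-1/3}$. However, $R_n(\{f_1,\dots,f_N\})\ge1/4$.*

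**Remark 4.** Some assumption like (A3) is needed. On $[0,1]$ with no order and the envelope $f\le1$, the class reduces to the uniform density, while $\Omega_n=1$. Note also that unimodal functions satisfy (A1) when their mode is given, but not when it is unknown.

## 5. Conclusion

Under (A1)–(A3), and up to the parametric term, the minimax $\mathbb L^1$ risk is determined by counting the perturbations which the shape restriction allows at each relative height. The size restriction enters only through the set of centers. Several questions remain.

— Our constants are universal but very poor. Can their ratio be made comparable to the one Birgé obtained on the line?

— The estimator is a theoretical construction. For which finite orders can its risk be attained in polynomial time?

— Evaluating (1.1) for a given order is a geometric problem, which we have not addressed in general. For which orders does it suffice to count perturbations with disjoint supports?

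— Is there a similar formula for classes which are stable under minima only, such as densities with convex level sets?

## APPENDIX

**Proof of Proposition 1.** Write $m(\delta)=m_{4n}(g,\delta)$. By (2.1) and monotonicity,
$$\Omega_n(g)\le8\int_0^{1/4}m(\delta)\,d\delta\le8\sum_{k\ge3}2^{-k}m(2^{-k}).$$
For each $\alpha=2^{-k}$ with $m(\alpha)>0$, choose $m\in[m(\alpha)/2,m(\alpha)]$ and a finite $\eta\alpha m$-separated set $E\subset\mathcal P_g(\alpha,m)$ with $\log|E|\ge4n\alpha^2m$. Keep finitely many pairs $(\alpha,m)$ which carry at least half of $\sum\alpha m$.

For each pair, take maximal $\eta\alpha m/4$-separated subsets $E_+$ of $\{f\vee g:f\in E\}$ and $E_-$ of $\{f\wedge g:f\in E\}$. We have
$$\|f-f'\|=\|f\vee g-f'\vee g\|+\|f\wedge g-f'\wedge g\|.$$
Two elements of $E$ therefore cannot have the same nearest points in both $E_+$ and $E_-$, so $|E_+||E_-|\ge|E|$. The larger of the two sets provides a sign and a family $\Phi$ with properties 2 and 3.

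Define the integer $l$ by $2^{-l-1}<m\le2^{-l}$. For each $l$, keep only the pair with the largest $\alpha$. This reduces $\sum\alpha m$ by a factor at most 4. Fix an integer $q$ with $2^{1-q}\le\theta$. Classify the remaining pairs by their sign and by the residues of $k$ and $l$ modulo $q$, and keep the class with the largest sum.

Within this class, any two heights differ by a factor at least $1/\theta$, and so do any two masses. If $\alpha>\alpha'$, then $m\le m(\alpha)\le m(\alpha')\le2m'$, which forces $m\le\theta m'$. This proves property 1. □

**Proof of Proposition 2.** By (H1) and (2.2), $\nu r\ge800$. Let $\mathcal N_0$ be a maximal $\eta r$-separated subset of $\{s_0(f):f\in G\}$, with all weights equal to $2r$. Since $P_g(f>2g)\le r$, (3.2) follows from (H2).

For $1\le j\le J$, put $b_j=m_\nu(g,\delta_j/2)\vee(\nu\delta_j^2)^{-1}$. Place the function $0$ in $\mathcal N_j$ with weight $1/(\nu\delta_j)$. For each $m\in\{1,1/2,1/4,\dots\}$ with $m>b_j$, add a maximal $\eta\delta_jm$-separated subset of
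$$\{2(h-g):h\in\mathcal P_g(\delta_j/2,m)\},$$
with weights $2\delta_jm+1/(\nu\delta_j)$. A function which occurs more than once is treated as several elements. By (1.1), the subset added for $m$ has at most $\exp(\nu\delta_j^2m/4)$ elements. The sum in (3.2) is thus at most
$$e^{-1}\Big(1+\sum_{i\ge0}\exp\big(-\tfrac74\,2^i\big)\Big)<\tfrac12.$$
The other two conditions in (3.2) are immediate.

Let $f\in G$ and $a_j=P_g(|f-g|>\delta_jg)$. Then $\sum_{j\ge1}\delta_ja_j\le2r$. We approximate the slices as follows.

- For $j=0$, use $\mathcal N_0$, with error at most $\eta r$.
- If $1\le j\le J$ and $a_j>b_j$, take the dyadic $m\in[a_j,2a_j)$. Since $g+s_j(f)/2\in\mathcal P_g(\delta_j/2,m)$, the error is at most $2\eta\delta_ja_j$.
- Otherwise use $0$. The error is at most $\delta_jb_j$ if $j\le J$, and at most $\delta_j$ if $j>J$.

By monotonicity, $\sum_{j\ge1}\delta_jm_\nu(g,\delta_j/2)\le4\Omega_\nu(g)$. Each of $\sum_{j\le J}1/(\nu\delta_j)$ and $\sum_{j>J}\delta_j$ is at most $2\nu^{-1/2}$. The total error is therefore at most $5\eta r+8\Omega_\nu(g)\le6\eta r$. The total weight is at most $2r+8r+2\nu^{-1/2}\le11r$.

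Finally, (3.2) and $\delta_j\le1$ show that at most $e^{11\nu r}$ sequences have total weight at most $11r$. □

**Proof of Proposition 3.** We may assume $A=\kappa k/\nu\ge1$. Let $Q$ be the finite set of sums $q=g+\sum_js_j$ which satisfy (3.3) for some element of $G$, and fix one representation of each. Let $\mathcal T=\{\operatorname{sign}(q-q'):q,q'\in Q\}$, and let $\hat P$ be the empirical measure. Choose $\hat q\in Q$ minimizing
$$\max_{T\in\mathcal T}\Big|\int Tq\,d\mu-\hat PT\Big|,$$
and let $g^+$ be a fixed point of $G$ within $6\eta r$ of $\hat q$.

Put $\Delta=\max_{\mathcal T}|(\hat P-P_p)T|$, and take $q^*\in Q$ within $6\eta r$ of $f$. Using $T=\operatorname{sign}(\hat q-q^*)$, we find
$$\|\hat q-q^*\|\le2\|q^*-p\|+2\Delta.$$
If $\Delta\le\eta r$, it follows that $\|g^+-f\|\le28\eta r<r/2$. It remains to bound $\Delta$.

For two sequences $(s_i)$ and $(s_i')$, put
$$T_j=\operatorname{sign}\sum_{i=j}^J(s_i-s_i'),\qquad\rho_j=\rho(s_j)+\rho(s_j'),\qquad L_j=\sum_{i=j}^J\delta_i\rho_i,$$
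with $T_{J+1}=0$. The function $U_j=T_j-T_{j+1}$ depends only on the terms with $i\ge j$. It is bounded by 2 and vanishes where $s_j=s_j'=0$. Since $\|p-g\|\le2r$, (3.2) gives $P_p(U_j\ne0)\le\rho_j/\delta_j+r$. By Bernstein's inequality,
$$|(\hat P-P_p)U_j|\le\big[8\kappa(\rho_j/\delta_j+r)L_j\big]^{1/2}+3\kappa L_j,\tag{A.1}$$
except with probability at most $2e^{-A\nu L_j}\le2e^{1-A}e^{-\nu L_j}$.

By (3.2), the sum of $e^{-\nu L_j}$ over all choices of $(s_i,s_i')_{i\ge j}$ is at most $4^{-(J-j+1)}$. Thus all the inequalities (A.1) hold together with probability at least $1-e^{1-A}$.

For a pair of elements of $Q$,
$$\sum_j(\rho_j+\delta_jr)\le24r,\qquad\sum_jL_j/\delta_j\le2\sum_i\rho_i\le44r.$$
Since $\operatorname{sign}(q-q')=\sum_jU_j$, summing (A.1) and applying the Cauchy–Schwarz inequality gives $\Delta\le(92\sqrt\kappa+132\kappa)r\le\eta r$. □

The next lemma says that any separated set in a convex lattice is reflected in the entropy of a single order interval of comparable norm. The random maximum in its proof is modelled on de Haan's (1984) representation of max-stable processes. The comparison of a conditioned law with a product law follows the method of Marton (1996).

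**Lemma A.1.** *Let $\mathcal U$ be a convex set of nonnegative integrable functions, containing $0$ and stable under $\vee$ and $\wedge$. Let $u_1,\dots,u_M\in\mathcal U$ be $\eta r$-separated, with norms at most $r$ and $M\ge16$. Put $\gamma=e^{-4}(\eta/8)^3/4$. There is a convex combination $w$ of the $u_i$ such that, if $I=\{u\in\mathcal U:u\le w\}$ is covered by $N$ balls of radius $\gamma r/2$, then*
$$\log N\ge(\gamma/14)^2\log M.$$

**Proof.** *Choice of the weights.* For a probability $\pi$ on $\{1,\dots,M\}$, let
$$p_\pi(x,t)=\pi\{i:u_i(x)>t\},\qquad\Psi(\pi)=\int\!\!\int_0^\infty p_\pi^{3/2}\,dt\,d\mu.$$
We have $\Psi(\pi)\le\iint p_\pi\le r$. The function $\Psi$ is a finite linear combination of functions $\pi(D)^{3/2}$, with $D\subset\{1,\dots,M\}$, so it is continuously differentiable.

Let $\lambda=(\log M)/(4r)$, and let $\pi$ maximize $\mathrm{Ent}+\lambda\Psi$, where $\mathrm{Ent}$ is the Shannon entropy. All $\pi_i$ are positive, because the entropy has infinite slope at the boundary. Comparison with the uniform law gives $\mathrm{Ent}(\pi)\ge\frac34\log M$. Since $\mathrm{Ent}(\pi)\le\log2+(1-\max_i\pi_i)\log M$, no $\pi_i$ exceeds $1/2$.

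Let $u$ be drawn from $\pi$ and put $w=\mathbb Eu$. Two independent copies of $u$ have expected distance at least $\eta r/2$, so
$$\mathbb E\|u-w\|\ge\eta r/4.\tag{A.2}$$

Let $\pi'$ be another probability, and write $p=p_\pi$ and $q=p_{\pi'}$. The first-order terms of $\mathrm{Ent}+\lambda\Psi$ vanish at the interior maximum $\pi$. Hence, with $\mathrm{KL}$ denoting Kullback information,
$$\mathrm{KL}(\pi',\pi)\ge\lambda\iint\Big[q^{3/2}-p^{3/2}-\tfrac32p^{1/2}(q-p)\Big]\ge\frac\lambda2\iint\frac{(q-p)^2}{\sqrt q+\sqrt p}.$$
The last step holds because the bracket equals $(\sqrt q-\sqrt p)^2(\sqrt q+\sqrt p/2)$.

The region $\{t<kw(x)\}$ has measure at most $kr$, so the integral of $\sqrt q+\sqrt p$ over it is at most $2r\sqrt k$. By Cauchy–Schwarz,
$$\iint_{t<kw}|q-p|\le4rk^{1/4}\big[\mathrm{KL}(\pi',\pi)/\log M\big]^{1/2}.\tag{A.3}$$

*A random element of $I$.* Take an integer $K\ge1/\min_i\pi_i$, so that $u\le Kw$. Let $i_1,\dots,i_K$ be independent with law $\pi$, and put
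$$W=w\wedge\max_{k\le K}\frac{u_{i_k}}k\in I.$$
Fix a point $x$ with $w(x)>0$, and omit it from the notation. Put $a=\mathbb E(1-u/w)_+=\mathbb E(u/w-1)_+\in[0,1]$. Since $\sum_{k\le K}\mathbb P(u\ge kw)=\mathbb E\lfloor u/w\rfloor\ge a$,
$$\mathbb P(W=w)\ge1-e^{-a}\ge a/2.$$

On the other hand, $\mathbb P(u\le(1-a/2)w)\ge a/2$ and $\mathbb P(u\le w)\ge a$. For $k\ge3$, the numbers $y_k=\mathbb P(u>kw/2)$ are at most $2/3$ and have sum at most 2, so $\prod_{k\ge3}(1-y_k)\ge e^{-4}$. Using these three bounds for $k=1$, $k=2$ and $k\ge3$, we get
$$\mathbb P\big(W\le(1-a/2)w\big)\ge e^{-4}a^2/2.$$
Consequently $\mathbb E|W-y|\ge e^{-4}a^3w/4$ for every real $y$.

By (A.2), $\int aw\,d\mu\ge\eta r/8$, while $\int w\,d\mu\le r$. Hölder's inequality then gives
$$\mathbb E\|W-h\|\ge\gamma r\qquad\text{for every }h\in\mathbb L^1(\mu).\tag{A.4}$$

*Comparison with a conditioned law.* One of the $N$ balls, with center $h$ say, contains $W$ with probability at least $1/N$. Let $\mathbb Q$ be the law of the indices conditioned on this event. Let $\pi^{(k)}$ be the law of $i_k$ given $i_1,\dots,i_{k-1}$ under $\mathbb Q$, and put $d_k=\mathbb E_{\mathbb Q}\mathrm{KL}(\pi^{(k)},\pi)$. The chain rule gives $\sum_kd_k\le\log N$.

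For $t<w(x)$, the event $\{W(x)\le t\}$ is the intersection of the events $\{u_{i_k}(x)\le kt\}$. Consider the intermediate laws under which the first $k$ indices follow $\mathbb Q$ and the others are independent with law $\pi$. Passing from $k-1$ to $k$ and summing, we obtain
$$|\mathbb Q(W(x)\le t)-\mathbb P(W(x)\le t)|\le\sum_k\mathbb E_{\mathbb Q}\big|p_{\pi^{(k)}}(x,kt)-p_\pi(x,kt)\big|.$$
Integrate over $t<w(x)$ and over $x$. Since $0\le W\le w$ and $t\mapsto|t-h(x)|$ is 1-Lipschitz, (A.3) yields
$$\mathbb E\|W-h\|-\mathbb E_{\mathbb Q}\|W-h\|\le4r\sum_kk^{-3/4}\Big(\frac{d_k}{\log M}\Big)^{1/2}\le7r\Big(\frac{\log N}{\log M}\Big)^{1/2}.$$
The left side is at least $\gamma r/2$ by (A.4), which proves the lemma. □

**Proof of Proposition 4.** Let $u_i=(f_i-2g)_+$, $1\le i\le M$, be $\eta r$-separated, with $f_i\in G$. Since $\nu r\ge800$, we may assume $M\ge16$. The $u_i$ have norm at most $r$ and belong to
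$$\mathcal U=\{u\ge0:2g+u\in2\mathcal K\}.$$
Take $w$ and $I$ from Lemma A.1. Then $w\le\bar f$, where $\bar f\in\Theta$ is the corresponding convex combination of the $f_i$.

Put $\nu'=(\gamma/14)^2\nu/6$. By (2.2), $\nu\ge C_1^2/4$. If $C_1$ is large enough, we therefore have $\nu'\ge1$ and, by (2.1),
$$\gamma r/2\ge6400\,\Omega_{\nu'}(\Theta^*).\tag{A.5}$$

For $u\in I$, let $h_u=2g+(w+u)/2$. These functions belong to $2\mathcal K$ and satisfy $h_{u'}\le2h_u$. Fix $u$ and put $z=\int h_u\,d\mu\in[2,4]$. All the functions $h_{u'}/z$ belong to $\mathcal K$. Moreover $h_u/(2z)\le(2g+\bar f)/4\in\mathcal S$, so $h_u/z\in\Theta^*$.

For $t\ge\gamma r/2$, apply Proposition 2 with parameter $\nu'$, center $h_u/z$ and radius $t/(2z)$, to the set
$$\{h_{u'}/z:u'\in I\cap B(u,t)\}.$$
Condition (H1) follows from (A.5), and (H2) is trivial. We find that $I\cap B(u,t)$ is covered by at most $e^{3\nu't}$ balls of radius $6\eta t$. It is then also covered by that many balls of radius $t/2$ with centers in $I$.

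Start from $I\subset B(0,r)$ and repeat this with $t=r,r/2,\dots$. We obtain a covering of $I$ by at most $e^{6\nu'r}$ balls of radius $\gamma r/2$. Lemma A.1 gives $\log M\le\nu r$. □

**Proof of Proposition 5.** Put $d=\lceil n^{1/3}\rceil$ and $\mathcal X=\{1,\dots,d\}\times\{0,1\}^N$. Declare $(k,y)\preceq(k',y')$ when $k\ge k'$ and $y\le y'$ coordinatewise. On layer $k$, let $\mu$ be $2^k$ times the law of $N$ independent Bernoulli variables of parameter $2^{-k}$.

The functions $f_i(k,y)=y_i/d$ are increasing densities with mutual distances at least 1. Their Kullback information relative to the normalized measure $\mu$ is at most $(d+1)\log2$. For large $N$, Fano's inequality gives an error probability of at least $1/2$, hence a risk of at least $1/4$.

Every $f\in\Theta_i$ has the form $2\phi/d$, with $\phi$ increasing, $0\le\phi\le1$, and $\phi=0$ where $y_i=0$. The cells $D_k=\{(k,y):y_i=1\}$ have measure one. For $0<t<1$, put $\beta_k=\mu(D_k\cap\{\phi\le t\})$.

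We use the argument of Bollobás and Thomason (1987). The coordinatewise maximum of two independent draws of $y$ from $D_k$ is stochastically smaller than a draw from $D_{k-1}$. Hence $\beta_{k-1}\le\beta_k^2$, and by telescoping, $\sum_k\beta_k(1-\beta_k)\le1$.

On $D_k$, the mean absolute deviation of $\phi$ is at most $\int_0^12\beta_k(1-\beta_k)\,dt$. The histogram on the cells $D_k$ thus has bias at most $4/d$. Its expected stochastic error is at most $(d/n)^{1/2}$, and the sum of the two is at most $6n^{-1/3}$. □

## REFERENCES

Assouad, P. (1983). Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris Sér. I* **296** 1021–1024.

Baraud, Y., Halconruy, H. and Maillard, G. (2022). Robust density estimation with the $\mathbb L_1$-loss. Applications to the estimation of a density on the line satisfying a shape constraint. arXiv:2205.10524.

Ben-David, S., Bie, A., Kamath, G. and Lechner, T. (2023). Distribution learnability and robustness. *Adv. Neural Inf. Process. Syst.* **36**.

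Biau, G. and Devroye, L. (2003). On the risk of estimates for block decreasing densities. *J. Multivariate Anal.* **86** 143–165.

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. verw. Gebiete* **65** 181–237.

Birgé, L. (1986). On estimating a density using Hellinger distance and some other strange facts. *Probab. Theory Related Fields* **71** 271–291.

Birgé, L. (1987). Estimating a density under order restrictions: Nonasymptotic minimax risk. *Ann. Statist.* **15** 995–1012.

Birgé, L. (1989). The Grenander estimator: A nonasymptotic approach. *Ann. Statist.* **17** 1532–1549.

Bollobás, B. and Thomason, A. (1987). Threshold functions. *Combinatorica* **7** 35–38.

de Haan, L. (1984). A spectral representation for max-stable processes. *Ann. Probab.* **12** 1194–1204.

Devroye, L. and Reddad, T. (2019). Discrete minimax estimation with trees. *Electron. J. Stat.* **13** 2595–2623.

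Diakonikolas, I. (2016). Learning structured distributions. In *Handbook of Big Data*. CRC Press, Boca Raton.

Kiefer, J. (1982). Optimum rates for non-parametric density and regression estimates, under order restrictions. In *Statistics and Probability: Essays in Honor of C. R. Rao* 419–428. North-Holland, Amsterdam.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* **1** 38–53.

Lechner, T. and Ben-David, S. (2023). Impossibility of characterizing distribution learning: A simple solution to a long-standing problem. arXiv:2304.08712.

Marton, K. (1996). Bounding $\bar d$-distance by informational divergence: A method to prove measure concentration. *Ann. Probab.* **24** 857–866.

Robertson, T. (1967). On estimating a density which is measurable with respect to a σ-lattice. *Ann. Math. Statist.* **38** 482–493.

Rubinfeld, R. and Vasilyan, A. (2020). Monotone probability distributions over the Boolean cube can be learned with sublinear samples. In *11th Innovations in Theoretical Computer Science Conference*.

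Shrotriya, S. and Neykov, M. (2022). Revisiting Le Cam's equation: Exact minimax rates over convex density classes. arXiv:2210.11436.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* **27** 1564–1599.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* **13** 768–774.
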